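# Learning the Bayesian Network Structure: Sharp Thresholds for a Large Equivalent Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Steck showed that, once the equivalent sample size (ESS) of the BDeu score is large enough, a simple statistic of the data decides whether an edge is favoured, and that skewed variables can be joined although they are independent. Our first contribution determines how large the ESS must be. We replace his expansion by two-sided bounds valid for every data set and every ESS, and obtain an explicit threshold. For sample size $N$ and $d_F$ degrees of freedom, its worst case is asymptotically $d_FN^{5/2}/4$, where both the exponent and the constant are optimal. Our second contribution concerns the entire graph. For $n$ independent, identically distributed skewed variables, we find the critical sample size above which a large ESS yields the complete graph. It is reached when the expected number of duplicate pairs of records is a specific multiple of $\log n$, long before the contingency table fills up. For an exponentially wide range of larger sample sizes we also find the critical ESS, including its constant.

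## 1 INTRODUCTION

The BDeu score [Buntine, 1991, Heckerman *et al.*, 1995] has one free parameter, the *equivalent sample size* (ESS) $\alpha$. Varying it can move the maximum-a-posteriori (MAP) graph all the way from empty to complete [Silander *et al.*, 2007]. Small values were analyzed in [Steck & Jaakkola, 2002]. The tendency to join skewed independent variables was observed in [Kayaalp & Cooper, 2002] and explained in [Steck, 2008]. The main result there is a leading-order expansion of the Bayes factor, which gives a criterion for the presence of an edge for all $\alpha$ beyond an unspecified value $\alpha^+$.

Later work derived Stirling-type approximations of the score [Ueno, 2010, Ueno, 2011] and studied its irregular behaviour on sparse data [Suzuki, 2017, Scutari, 2018]. To our knowledge, neither the size of $\alpha^+$ nor the amount of data needed for the complete graph to emerge has been determined.

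Our first contribution (Section 3) is an explicit and asymptotically sharp bound on $\alpha^+$. It shows that the regime $\alpha\gg N$ named in [Steck, 2008] does not suffice in general. We also correct the description given there of when the underlying statistic vanishes. Our second contribution (Section 4) locates the transition to the complete graph for many independent skewed variables, both in the sample size and in the ESS.

## 2 BRIEF REVIEW OF THE LARGE-ESS CRITERION

The data $D$ consist of $N$ complete records on $n$ discrete variables, each with at least two states. For a set $S$ of variables, $|S|$ is its number of joint states and $\#S$ its cardinality. Let $N_y$ be the count of the joint state $y$ of $S$, and put

$$F(S)=\sum_y\sum_{k=0}^{N_y-1}\log\Big(1+\frac{k|S|}{\alpha}\Big),\qquad Z_S=\sum_y\binom{N_y}{2}.$$

Thus $Z_S$ counts the pairs of records that agree on $S$. The BDeu score of a directed acyclic graph $G$ with parent sets $\Pi_i$ is

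$$\log p(D|\alpha,G)=\sum_{i=1}^n\big[F(X_i,\Pi_i)-F(\Pi_i)-N\log|X_i|\big].\tag{1}$$

The prior over graphs is uniform, so the MAP graphs are the maximizers of Eq. 1. Adding an edge $A\leftarrow B$, where $A$ has the other parents $\Pi$, changes the score by the log Bayes factor

$$L(\alpha)=F(A,B,\Pi)-F(A,\Pi)-F(B,\Pi)+F(\Pi).\tag{2}$$

Write $r=|A|$, $s=|B|$, $q=|\Pi|$, $K=qrs$, $d=(r-1)(s-1)$ and $d_F=qd$. The *uniformity-measure* $U$ of [Steck, 2008] is given by

$$N^2U=q\Big(rs\sum N_{a,b,\pi}^2-r\sum N_{a,\pi}^2-s\sum N_{b,\pi}^2+\sum N_\pi^2\Big).$$

Steck's Proposition 2 gives, for fixed data and $\alpha\to\infty$,

$$L(\alpha)=\frac{N}{2\alpha}\{NU-d_F\}+\mathcal O(\alpha^{-2}).\tag{3}$$

Put $\rho=NU/d_F$. For $\rho\ne1$, let $\alpha^+$ be the infimum of all $\alpha_0>0$ such that $(\rho-1)L(\alpha)>0$ for every $\alpha>\alpha_0$. Since $\sum_yN_y^2=2Z_S+N$, we have

$$\rho-1=\frac{2T}{Nd},\qquad T=rsZ_{A,B,\Pi}-rZ_{A,\Pi}-sZ_{B,\Pi}+Z_\Pi\in\mathbb Z.\tag{4}$$

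## 3 A SINGLE EDGE: HOW LARGE THE ESS MUST BE

We first refine $U$, then bound the Bayes factor in terms of the refined measure, and finally derive the threshold.

### 3.1 ESS-DEPENDENT UNIFORMITY-MEASURE

For a function of $(a,b)$, let $\langle\cdot\rangle$ be its average over the $rs$ cells, and let $\|f\|^2=\langle f^2\rangle$. For each parent state $\pi$ we use the classical decomposition of a two-way table into main effects and interaction:

$$u=rN_{a,\pi}-N_\pi,\qquad v=sN_{b,\pi}-N_\pi,\qquad w=rsN_{a,b,\pi}-N_\pi-u-v.$$

The dependence of $u,v,w$ on $\pi$ is suppressed. Let $g_a(a')=r\mathbf 1\{a'=a\}-1$ and $h_b(b')=s\mathbf 1\{b'=b\}-1$. A record in cell $(a,b)$ contributes $g_a$ to $u$, $h_b$ to $v$ and $g_ah_b$ to $w$. Note that $\|g_ah_b\|^2=d$.

**Definition:** *With $\beta=\alpha/q$, put*

$$U_\alpha=\frac{q}{N^2}\sum_\pi\Big\|w-\frac{uv}{\beta+N_\pi}\Big\|^2,\qquad \rho_\alpha=\frac{NU_\alpha}{d_F}.$$

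**Proposition 1:** *For all data, $U=qN^{-2}\sum_\pi\|w\|^2$ and $0\le\rho\le N$. For every $\alpha>0$,*

$$\big|\sqrt{\rho_\alpha}-\sqrt\rho\,\big|\le\frac{qN^{3/2}}{4\alpha}\Big(1+d\sqrt{\rho/N}\Big)^2.\tag{5}$$

Hence $U=0$ exactly when each table is *additive*, i.e., a function of $a$ plus a function of $b$. Proposition 1 of [Steck, 2008] asserts that $U=0$ forces independence and a uniform marginal. This is too restrictive, as Section 3.4 shows. Eq. 3 itself is unaffected.

**Proof:** The row and column sums of $w$ vanish, so $1,u,v,w$ are orthogonal. Expanding the squares in the definition of $U$ gives the first identity, i.e., $\sum_\pi\|w\|^2=\rho Nd$. Summing over records gives $\|w\|\le\sqrt d\,N_\pi$, whence $\rho\le N$.

Fix $\pi$, and let $u_*=-\min u$ and $v_*=-\min v$. The $r$ values of $u+u_*$ are non-negative with mean $u_*$, so they are at most $ru_*$. Thus $\|u+u_*\|^2\le ru_*^2$, i.e., $\|u\|^2\le(r-1)u_*^2$. Likewise $\|v\|^2\le(s-1)v_*^2$. At a cell $(a,b)$ attaining both minima the count is non-negative, so

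$$u_*+v_*\le N_\pi+w(a,b)=N_\pi+\langle wg_ah_b\rangle\le N_\pi+\sqrt d\,\|w\|.$$

Therefore $\|uv\|=\|u\|\|v\|\le\frac{\sqrt d}{4}(N_\pi+\sqrt d\|w\|)^2$. By Minkowski's inequality,

$$\sum_\pi\|uv\|\le\frac{\sqrt d}{4}\big(N+d\sqrt{\rho N}\big)^2.$$

By the triangle inequality, the left side of Eq. 5 is at most this sum divided by $\beta\sqrt{Nd}$. □

### 3.2 TWO-SIDED BOUNDS ON THE BAYES FACTOR

Let $N_{\max}=\max N_{a,b,\pi}$. Then $\varepsilon=KN_{\max}/\alpha$ is the largest ratio of an observed count to its prior count.

**Proposition 2:** *For all data and all $\alpha>0$,*

$$\frac{NU_\alpha}{(1+\varepsilon)^2}-(1+2\varepsilon)d_F\;\le\;\frac{2\alpha}{N}L(\alpha)\;\le\;(1+\varepsilon)NU_\alpha-\Big(1-\frac{5\varepsilon}{2}\Big)d_F.\tag{6}$$

With $U_\alpha$ in place of $U$, each of the two terms of Eq. 3 is thus correct up to a *relative* error $\mathcal O(\varepsilon)$, with absolute constants. The measure $U_\alpha$ quantifies dependence in the table of observed plus prior counts. The relevance of that table was recognized in [Steck, 2008, Section 3.3] and [Ueno, 2010].

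For exactly independent data, Eq. 6 shows that the edge can appear already at $\alpha\ll N$:

**Corollary 1:** *If $A$ and $B$ are independent given $\Pi$ in the empirical distribution and $\rho>1$, then $\alpha^+\le KN_{\max}/(\rho^{1/6}-1)$.*

Indeed, here $w=uv/N_\pi$ whenever $N_\pi>0$. As $N_\pi/\beta\le\varepsilon$, we get $\rho_\alpha\ge\rho/(1+\varepsilon)^2$. The lower bound in Eq. 6 is then positive if $\rho>(1+\varepsilon)^6$.

**Proof of Proposition 2:** For $t>0$,

$$\int_0^1\log\frac{t+j+\tau}{t+j}\,d\tau=\int_0^1\frac{1-\tau}{t+j+\tau}\,d\tau=\frac1{2t}-\int_0^1\frac{(1-\tau)(j+\tau)}{t(t+j+\tau)}\,d\tau.$$

The last integral lies between $0$ and $(j/2+1/6)/t^2$. Summing over $j$ gives

$$\sum_{j=0}^{k-1}\log\Big(1+\frac jt\Big)=\int_0^k\log\Big(1+\frac xt\Big)dx-\frac{k}{2t}+E,\qquad 0\le E\le\frac{k^2}{4t^2}.\tag{7}$$

We apply this to every cell of the four terms in Eq. 2, with $t=\beta/m$ and $m=rs,r,s,1$, respectively. In every case $k/t\le\varepsilon$.

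The terms $-k/(2t)$ contribute $-d_F$ to $2\alpha L/N$. The errors $E$ contribute between $-\varepsilon q(r+s)/2$ and $\varepsilon q(rs+1)/2$. Since $r+s\le4d$ and $rs+1\le5d$, this yields the two multiples of $d_F$ in Eq. 6.

It remains to treat the integrals. Fix $\pi$ and put

$$P=\beta+rsN_{a,b,\pi},\qquad Q=\frac{(\beta+rN_{a,\pi})(\beta+sN_{b,\pi})}{\beta+N_\pi}.$$

The integral in Eq. 7 equals $f(mk)/m$, where $f(x)=(\beta+x)\log(1+x/\beta)-x$. The three factors in $Q$ are the row, column and overall averages of $P$. Hence the signed sum of the integrals is $\langle P\log(P/Q)\rangle$.

Now $P-Q=w-uv/(\beta+N_\pi)$ has average zero. By Taylor's theorem,

$$P\log(P/Q)-P+Q=\frac{(P-Q)^2}{2\xi}$$

for some $\xi$ between $P$ and $Q$. Both of these lie in $[\beta/(1+\varepsilon),\,\beta(1+\varepsilon)^2]$. Averaging and summing over $\pi$ gives the two multiples of $NU_\alpha$. □

### 3.3 THE SHARP THRESHOLD

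We can now state our main result for a single edge.

**Proposition 3:**

*(a) For all data with $\rho\neq1$,*

$$\alpha^+\le\max\Bigg\{KN,\ \frac{\frac14qN^{3/2}\big(1+d\sqrt{\rho/N}\big)^2+3KN}{|\sqrt\rho-1|}\Bigg\}.\tag{8}$$

*(b) Fix $r,s,q$ and $\rho_0\in[0,\infty)$ with $\rho_0\ne1$. Along every sequence of data sets with $N\to\infty$ and $\rho\to\rho_0$,*

$$\limsup\frac{\alpha^+}{N^{3/2}}\le\frac{q}{4|\sqrt{\rho_0}-1|},$$

*and some such sequence attains equality.*

*(c) Fix $r,s,q$. With the maximum taken over all data sets of size $N$ with $\rho\ne1$,*

$$\limsup_{N\to\infty}\ \max_D\frac{\alpha^+}{N^{5/2}}=\frac{d_F}{4}.$$

Even when $NU$ differs from $d_F$ by a fixed factor, the sign predicted by Eq. 3 can therefore be wrong at $\alpha$ of order $N^{3/2}$. Without such a margin, the order is $N^{5/2}$.

**Proof:** *Upper bounds.* Let $\alpha$ exceed the right side of Eq. 8. Then $\varepsilon\le KN/\alpha<1$. By Eq. 5, $\sqrt{\rho_\alpha}-1$ has the sign of $\rho-1$ and exceeds $3\varepsilon$ in absolute value.

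- If $\sqrt{\rho_\alpha}>1+3\varepsilon\ge(1+\varepsilon)^2$, the lower bound in Eq. 6 is positive.
- If $\sqrt{\rho_\alpha}<1-3\varepsilon$, then $(1+\varepsilon)\rho_\alpha<1-3\varepsilon$, and the upper bound in Eq. 6 is negative.

This proves (a), and with it the inequality in (b). For (c), Eq. 4 gives

$$|\sqrt\rho-1|\ge\sqrt{1+2/(Nd)}-1\sim1/(Nd).$$

So the bound in Eq. 8 is at most $(1+o(1))d_FN^{5/2}/4$ uniformly for $\rho\le4$. For $4<\rho\le N$ it is $\mathcal O(N^{3/2})$.

*Construction.* Put all records in one parent state, and let $M$ be a multiple of $rs$. Spread $M$ records evenly over row 1 and another $M$ evenly over column 1. Then add an integer $t$ to cell $(1,1)$ and $\delta\in\{0,1\}$ to cell $(2,2)$. Since $\sum_ag_a=\sum_bh_b=0$, we obtain $N=2M+t+\delta$ and

$$u=(M+t)g_1+\delta g_2,\qquad v=(M+t)h_1+\delta h_2,\qquad w=tg_1h_1+\delta g_2h_2.$$

*Equality in (b).* Take $\delta=0$, $M\to\infty$ and $t/\sqrt N\to\operatorname{sign}(\rho_0-1)\sqrt{\rho_0}$. The counts are non-negative for large $M$, and $\rho=t^2/N\to\rho_0$. At $\alpha=\gamma qN^{3/2}/(4|\sqrt{\rho_0}-1|)$, with $0<\gamma<1$ fixed, we have $\varepsilon\to0$ and

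$$\sqrt{\rho_\alpha}=\frac1{\sqrt N}\Big|t-\frac{(M+t)^2}{\beta+N}\Big|\longrightarrow\Big|1-\Big(\frac1\gamma-1\Big)(\sqrt{\rho_0}-1)\Big|.$$

For $\gamma$ close to 1, this limit and $\sqrt{\rho_0}$ lie on opposite sides of 1. By Eq. 6, $(\rho-1)L(\alpha)<0$ for large $N$, so $\alpha^+\ge\alpha$. Now let $\gamma\uparrow1$.

*Equality in (c).* Take $\delta=1$, $t=1+2drsj$ and $M=rsj(dt+2)$, with integer $j\to\infty$. Then $t\sim\sqrt N$ and $M\sim N/2$. As $\langle g_1g_2\rangle=\langle h_1h_2\rangle=-1$,

$$\|w\|^2-Nd=dt^2+2t+d-d(2M+t+1)=(t-1)(dt+2)+2-2dM=2.$$

Thus $\rho>1$. Moreover, $\langle wuv\rangle\sim dtM^2\sim dN^{5/2}/4$ and $\|uv\|^2=\mathcal O(N^4)$. At $\alpha=\gamma d_FN^{5/2}/4$, with $0<\gamma<1$ fixed,

$$Nd(\rho_\alpha-1)=2-\frac{2\langle wuv\rangle}{\beta+N}+\frac{\|uv\|^2}{(\beta+N)^2}\longrightarrow2-\frac2\gamma<0.$$

Since $N\varepsilon\to0$, Eq. 6 gives $L(\alpha)<0$ for large $j$. Again let $\gamma\uparrow1$. □

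### 3.4 ILLUSTRATION

Consider two binary variables without further parents, and the tables

$$\begin{pmatrix}2k&k\\k&0\end{pmatrix},\qquad\begin{pmatrix}53&22\\22&1\end{pmatrix}.$$

In the first, the variables are dependent and both marginals equal $(3/4,1/4)$. Nevertheless $U=0$, so the edge is rejected for large ESS, contrary to the verbal reading of Corollary 1 in [Steck, 2008]. This is the construction above with $t=\delta=0$, and $\alpha^+\sim N^{3/2}/4$.

The second table has $N=98$ and $T=1$, so the edge is favoured for large ESS. Inserting $x-x^2/2\le\log(1+x)\le x-x^2/2+x^3/3$ into Eq. 2 gives

$$L(\alpha)\le\frac1\alpha-\frac{53617}{2\alpha^2}+\frac{5.1\cdot10^7}{\alpha^3}.$$

The edge is therefore still rejected at $\alpha=24{,}000$. For comparison, $N^{5/2}/4\approx23{,}800$.

## 4 THE ENTIRE GRAPH: WHEN IT BECOMES COMPLETE

Steck [2008] inferred that skewed data lead to the complete graph, but cautioned that zero counts may prevent this when there are more joint states than records. Ueno [2010, Proposition 3] states convergence to the complete graph without such a condition. We now determine the actual boundary in a model whose true graph is empty.

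### 4.1 CRITICAL SAMPLE SIZE AND CRITICAL ESS

Let all $n$ variables have $r$ states. All entries of the $N=N(n)\ge2$ records are drawn independently from a fixed distribution $p$ that is neither uniform nor a point mass. Put

$$c=\sum_ap_a^2,\qquad p_*=\max_ap_a,\qquad\varphi=\frac{1-c}{c},\qquad\lambda=\binom N2c^n.$$

Then $1/r<c<1$ and $1/r<p_*<\sqrt c$. The number $\lambda$ is the expected number of pairs of identical records. We write *whp* for "with probability tending to 1 as $n\to\infty$".

Let $\alpha^\circ$ be the infimum of all $\alpha_0>0$ such that every MAP graph is complete for every $\alpha>\alpha_0$, with $\inf\emptyset=\infty$. Two constants govern its behaviour.

**Definition:** *For $m\ge2$ and $\Delta\subseteq[m]=\{1,\dots,m\}$, let $\psi(\Delta)$ equal $(r-1)^2$, $-(r-1)$ or $1$ according as $\Delta$ contains none, one or both of the elements $1,2$. For a non-negative vector $z=(z_\Delta)_{\Delta\subseteq[m]}$ put*

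$$\Psi(z)=\sum_\Delta\psi(\Delta)\varphi^{\#\Delta}z_\Delta,\qquad I(z)=\max_{\emptyset\ne R\subseteq[m]}\frac1{\#R}\sum_{\emptyset\ne\Delta\subseteq R}\varphi^{\#\Delta}H(z_\Delta),$$

*where $H(x)=x\log x-x+1$. Let $I_m=\min\{I(z):z_\emptyset=1,\ \Psi(z)\le0\}$ and $I^*=\min_mI_m$. Finally, let $x^*$ be the smallest positive zero of*

$$\Phi(x)=c^2\log(1+x)-2c\log(1+x/r)+\log(1+x/r^2).$$

Each $I_m$ is the value of a convex program. Lemma 1 below shows that only finitely many of them matter.

**Proposition 4:** *Let $n\to\infty$.*

*(a) If $\limsup\lambda/\log n<1/I^*$, then $\alpha^\circ=\infty$ whp.*

*(b) If $\liminf\lambda/\log n>1/I^*$, then $\alpha^\circ<\infty$ whp.*

*(c) If $\lambda/\log n\to\infty$ and $N\le p_*^{-(1-\eta)n}$ for a fixed $\eta>0$, then $\alpha^\circ/r^n\to1/x^*$ in probability.*

We discuss the statement first and prove it in Sections 4.2 and 4.3.

- *Sample size:* the transition occurs at $N\sim\sqrt{2\log n/(I^*c^n)}$. This is exponentially smaller than even the square root of the number $r^n$ of joint states. The complete graph thus emerges while almost all cells of the joint table are empty.
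- *ESS:* since $p_*<\sqrt c$, part (c) covers an exponentially wide range of $N$. Throughout this range, the critical ESS is asymptotically independent of $N$ and exponentially larger than $N$.
- *Example:* for $p=(0.9,0.1)$, the critical sample size has order $0.82^{-n/2}\sqrt{\log n}$, with $0.82^{-1/2}\approx1.104$. Here $x^*\approx2.39$, so the critical ESS in (c) is about $0.42\cdot2^n$.

### 4.2 AUXILIARY RESULTS

**Lemma 1:** *We have $0<I_m<\infty$ and $I_m\to\infty$. The function $\Phi$ has exactly two positive zeros and is negative between them. For $x_0<x^*$, the ratio $\Phi(x)/x$ has a positive lower bound on $(0,x_0]$.*

**Proof:** A large value of $z_{\{1\}}$ makes $\Psi$ negative, and the sets $\{z:z_\emptyset=1,\ I(z)\le\text{const}\}$ are compact. So $I_m$ is finite and attained.

Given a feasible $z$, average it over $\Delta'=\Delta\setminus\{1,2\}$ with the weights $c^{m-2}\varphi^{\#\Delta'}$, which sum to 1. This gives a vector $\bar z$ indexed by the subsets of $\{1,2\}$, with $\Psi(\bar z)\le0$. By convexity and $H(z_\emptyset)=0$,

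$$mI(z)\ge c^{2-m}\sum_{\Delta\subseteq\{1,2\}}\varphi^{\#\Delta}H(\bar z_\Delta).$$

At the all-ones vector, $\Psi$ equals $(r-1/c)^2>0$. So $\bar z$ is bounded away from that vector, and the last sum exceeds a positive constant independent of $m$. This proves the claims on $I_m$.

Next, $\Phi(0)=0$, $\Phi'(0)=(c-1/r)^2>0$, and $\Phi(x)\sim(1-c)^2\log x$ as $x\to\infty$. The series $\sum_{k\in\mathbb Z}c^k\log(1+r^k)$ converges because $1/r<c<1$. Shifting its index gives $\sum_kc^k\Phi(r^k)=0$, so $\Phi$ takes negative values. The rational function $\Phi'$ has a quadratic numerator, so by Rolle's theorem $\Phi$ has at most two positive zeros. The claims follow. □

**Lemma 2:** *For given $\alpha$, every MAP graph is complete if and only if $L(\alpha)>0$ for all triples $(A,B,\Pi)$.*

**Proof:** Any graph can be completed by adding edges along a topological order. If all $L(\alpha)$ are positive, each addition raises the score.

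Conversely, Eq. 1 telescopes for complete graphs, so they all have the same score. If $L(\alpha)\le0$ for a triple, take a complete graph whose order begins with $\Pi,B,A$, and delete $A\leftarrow B$. The result scores at least as high as every complete graph. □

By Eqs. 3 and 4, $\alpha^\circ$ is thus finite if $T>0$ for all triples, and infinite if $T<0$ for some triple. To control $T$, put

$$\mu_S=\mathbb EZ_S=\lambda c^{-(n-\#S)},\qquad\nu_S=Np_*^{\#S},\qquad\vartheta=p_*/\sqrt c<1.$$

Since $N^2\le4\binom N2$,

$$\nu_S\le2\sqrt{\mu_S}\,\vartheta^{\#S}.\tag{9}$$

**Lemma 3:** *Suppose $\lambda\ge1$ and fix $\delta\in(0,1)$. There is a constant $C$ such that, whp, the following hold for all $S$ simultaneously:*

*(i) every cell count of $S$ is at most $C(\nu_S+n)$;*

*(ii) $|Z_S-\mu_S|\le\delta\mu_S$, provided that $\mu_S\ge C(n-\#S+1)\log n$.*

**Proof:** A given cell of $S$ receives at least $k$ records with probability at most $\nu_S^k/k!\le(e\nu_S/k)^k$. This is at most $(4r)^{-n}$ for

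$$k=M_S:=\lceil2e\nu_S+n\log_2(4r)\rceil.$$

When $\nu_S\le\vartheta^{n/2}$, a constant $k\geq 1$ suffices, and we take that constant as $M_S$ instead. All sets together have at most $(2r)^n$ cells. So whp all counts are at most the respective $M_S$, which gives (i).

For (ii) we use the inequality of [Freedman, 1975]: for a martingale $\Sigma$ starting at zero, with increments bounded in absolute value by $M$ and total conditional variance $V$,

$$\Pr(|\Sigma|\ge x,\ V\le\sigma^2)\le2\exp\Big(-\frac{x^2}{2\sigma^2+2Mx/3}\Big).$$

Fix $S$ and drop it from the notation. Let $y_t$ be the state of $S$ in record $t$, and let $\xi_t$ count the earlier records with the same state. Then $Z=\sum_t\xi_t$. The conditional means of the $\xi_t$ given the past add up to $W=\sum_t(N-t)p(y_t)$. This is a sum of independent terms in $[0,\nu]\subseteq[0,M]$, with mean $\mu$ and variance at most $M\mu$.

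Replace $\xi_t$ by zero if some count among the first $t-1$ records exceeds $M$. After centring, this gives martingale increments bounded by $M$, with $V\le MW$. Their sum is $Z-W$ if no count exceeds $M$. Apply Freedman's inequality to this martingale and to $W-\mu$, with $x=\delta\mu/2$ and $\sigma^2=2M\mu$:

$$\Pr(|Z-\mu|>\delta\mu,\ \text{all counts}\le M)\le4\exp\Big(-\frac{\delta^2\mu}{18M}\Big).\tag{10}$$

If $\mu\ge n^4$, then $M=\mathcal O(\sqrt\mu)$ by Eq. 9. The bound is then $\exp(-\Omega(n^2))$, which suffices for $2^n$ sets.

If $\mu<n^4$, then $j=n-\#S=\mathcal O(\log n)$ because $\lambda\ge1$. For large $n$, Eq. 9 gives $\nu\le\vartheta^{n/2}$, so $M$ is constant. For large $C$, the proviso in (ii) makes the bound in Eq. 10 at most $4n^{-2(j+1)}$. There are at most $n^j$ sets for each $j$, and a union bound finishes the proof. □

Let $Y_\Delta$ be the number of pairs of records that differ exactly on the set $\Delta$ of variables. Its mean is $\lambda\varphi^{\#\Delta}$.

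**Lemma 4:** *If $\lambda=\mathcal O(\log n)$ and $m$ is fixed, then $(Y_\Delta)_{\#\Delta\le m}$ is within total variation distance $o(1)$ of independent Poisson variables with the same means.*

**Proof:** We use Theorem 2 of [Arratia *et al.*, 1989]. Suppose each indicator $\chi_i$ is independent of the family of indicators outside a neighbourhood $\mathcal N_i\ni i$. Then the distance of $(\chi_i)$ from independent Poisson variables with the same means is at most $4(b_1+b_2)$, where

$$b_1=\sum_i\sum_{j\in\mathcal N_i}\mathbb E\chi_i\,\mathbb E\chi_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E\chi_i\chi_j.$$

Take one indicator for each pair of records and each $\Delta$ with $\#\Delta\le m$. Two indicators are neighbours if their pairs share a record. Distinct indicators of the same pair are mutually exclusive. A random record differs from a given one in at most $m$ places with probability at most $\omega=(1+rn)^mp_*^n$. Hence, by Eq. 9,

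$$b_1,b_2\le2N\omega\sum_i\mathbb E\chi_i\le n^{\mathcal O(1)}Np_*^n\le n^{\mathcal O(1)}\vartheta^n\to0.$$

Summing the indicators over pairs gives the claim. □

### 4.3 PROOF OF PROPOSITION 4

By passing to subsequences, we may assume $\lambda/\log n\to\kappa\in[0,\infty]$. For a triple $(A,B,\Pi)$, let $R$ be the complement of $\Pi$, numbered so that $A$ and $B$ are its elements 1 and 2. Sorting the pairs in Eq. 4 by where they differ gives

$$T=\sum_{\Delta\subseteq R}\psi(\Delta)Y_\Delta=\lambda\,\Psi\big((\hat z_\Delta)_{\Delta\subseteq R}\big),\qquad\hat z_\Delta=\frac{Y_\Delta}{\lambda\varphi^{\#\Delta}}.\tag{11}$$

**Part (b).** Choose $\delta<(rc-1)^2/(rc+1)^2$. Whenever Lemma 3(ii) applies to the four sets in Eq. 4,

$$T\ge\mu_\Pi\big[(rc-1)^2-\delta(rc+1)^2\big]>0.$$

For $\kappa=\infty$ this covers all triples. For finite $\kappa>1/I^*$ it covers all triples with $\#R>m_0$, where $m_0$ is a constant, because $c^{-j}/(j+1)\to\infty$. For the remaining triples we may treat the $Y_\Delta$ as independent Poisson variables, by Lemma 4.

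A Poisson variable $Y$ with mean $\mu$ satisfies the Chernoff bound $\Pr(\mu H(Y/\mu)\ge t)\le2e^{-t}$. For fixed $\tau\in(0,1)$, the expectation of $\exp(\tau\mu H(Y/\mu))$ is therefore bounded uniformly in $\mu$. Choose $\tau$ and $I'$ with $1/(\tau\kappa)<I'<I^*$. For each set $R'$ of $k\le m_0$ variables, $k\geq1$, Markov's inequality gives

$$\Pr\Big(\sum_{\emptyset\ne\Delta\subseteq R'}\varphi^{\#\Delta}H(\hat z_\Delta)>kI'\Big)=\mathcal O(e^{-\tau\lambda kI'})=o(n^{-k}).$$

So whp $I(\hat z)\le I'$ for all remaining triples. By the definition of $I^*$, the function $\Psi$ has a positive minimum on each of the compact sets $\{z:z_\emptyset=1,\ I(z)\le I'\}$ with $2\le m\le m_0$. The coordinate $\hat z_\emptyset$ is common to all triples and tends to 1 in probability. By Eq. 11, whp $T>0$ for all triples.

**Part (a), $\kappa>0$.** We adapt the second-moment argument for small subgraphs of random graphs [Bollobás, 1981]. As $\kappa I^*<1$, there are $m$ and $z$ with $z_\emptyset=1$, $\Psi(z)\le0$ and $\kappa I(z)<1$. Increasing first $z_{\{1\}}$ and then any zero coordinates slightly, we may assume that $\Psi(z)<0$ and all $z_\Delta>0$. We again use the Poisson model of Lemma 4.

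Take $m$ disjoint blocks of $\ell=\lfloor n/m\rfloor$ variables. A selection of one variable from each block is identified with $[m]$. Call it *matching* if $Y_\Delta=\lfloor\lambda\varphi^{\#\Delta}z_\Delta\rfloor$ for all its non-empty subsets $\Delta$. By Stirling's formula, these equalities hold for all non-empty $\Delta\subseteq R'\subseteq[m]$ with probability

$$P_{R'}=\exp\Big(-\lambda\sum_{\emptyset\ne\Delta\subseteq R'}\varphi^{\#\Delta}H(z_\Delta)+o(\log n)\Big)\ge n^{-\kappa I(z)\#R'-o(1)}.$$

Two selections that coincide exactly in the positions $R'$ are both matching with probability $P_{[m]}^2/P_{R'}$, where $P_\emptyset=1$. The number $J$ of matching selections thus satisfies

$$\frac{\operatorname{Var}J}{(\mathbb EJ)^2}\le\sum_{\emptyset\ne R'\subseteq[m]}\frac{1}{\ell^{\#R'}P_{R'}}\to0.$$

So whp a matching selection exists. Since $\hat z_\emptyset\to1$ in probability, Eq. 11 gives $T/\lambda=\Psi(z)+o(1)<0$ for it.

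**Part (a), $\kappa=0$.** Passing to a further subsequence, either $\lambda\to0$ or $\lambda$ is bounded away from zero.

In the first case, fix a triple with $\#\Pi=n-2$. Then $\mu_\Pi\to0$, so whp $Z_\Pi=0$ and $L$ vanishes for every $\alpha$. Lemma 2 gives $\alpha^\circ=\infty$.

In the second case, use the Poisson model, and fix a variable $B$ and a constant $C>0$. For each $A$, we have $\Pr(Y_{\{A\}}\ge C\lambda)\ge e^{-\mathcal O(\lambda)}=n^{-o(1)}$. So whp some $A\ne B$ has this property, and we take the first one. Then

$$T\le(r-1)^2Y_\emptyset+Y_{\{A,B\}}-C\lambda.$$

The choice of $A$ does not affect the distributions of $Y_\emptyset$ and $Y_{\{A,B\}}$. By Markov's inequality, $T<0$ with probability at least $1-((r-1)^2+\varphi^2)/C-o(1)$. As $C$ is arbitrary, (a) follows.

**Part (c).** Fix $x_0>0$ and write $x_S=r^{\#S}/\alpha$. We claim that

$$F(S)=(1+o(1))\,\mu_S\log(1+x_S)\tag{12}$$

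in probability, uniformly over all $S$ and all $\alpha\ge r^n/x_0$.

By Lemma 3, $Z_S=(1+o(1))\mu_S$ uniformly in $S$. For integers $k\ge0$ and $x\ge0$, differentiation shows that $0\le k\log(1+x)-\log(1+kx)\le\binom k2x^2$. Hence

$$0\le Z_S\log(1+x_S)-F(S)\le x_S^2Z'_S,\qquad Z'_S=\sum_y\binom{N_y}3.$$

Since $\log(1+x_S)\ge x_S/(1+x_0)$, it suffices to show that $x_SZ'_S=o(\mu_S)$ uniformly. Put $j=n-\#S$, so that $x_S\le x_0r^{-j}$. Choose $\zeta\in(0,\eta)$ so small that $p_*^{(\eta-\zeta)n}\sum_{j\le\zeta n}\binom nj\to0$.

- For $j\le\zeta n$, we have $\mathbb EZ'_S/\mu_S\le\nu_S\le p_*^{(\eta-\zeta)n}$. By Markov's inequality, even the sum of $Z'_S/\mu_S$ over these sets tends to zero in probability.
- For $j>\zeta n$, Lemma 3(i) gives $Z'_S\le C(\nu_S+n)Z_S$. As $Np_*^n\le1$ and $rp_*>1$, we have $x_S(\nu_S+n)\le x_0\big((rp_*)^{-j}+nr^{-j}\big)\to0$ uniformly.

This proves Eq. 12. Inserting it into Eq. 2 gives, uniformly over all triples and all $\alpha\ge r^n/x_0$,

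$$L(\alpha)=\mu_\Pi\,x\Big(\frac{\Phi(x)}x+o(1)\Big),\qquad x=\frac{r^{\#\Pi+2}}\alpha\le x_0.$$

If $x_0<x^*$, then whp all these values are positive by Lemma 1, so $\alpha^\circ\le r^n/x_0$ by Lemma 2. If $x_0$ is slightly larger than $x^*$, take $\alpha=r^n/x_0$ and $\#\Pi=n-2$. Then $x=x_0$ and $\Phi(x)<0$, so whp $L(\alpha)<0$ and $\alpha^\circ\ge r^n/x_0$. Letting $x_0\to x^*$ from both sides completes the proof. □

## 5 CONCLUSIONS

We have turned the large-ESS criterion of [Steck, 2008] into sharp quantitative statements. For a single edge, the criterion is valid beyond an explicit ESS, whose worst case has order $N^{3/2}$ at a fixed margin and is asymptotically $d_FN^{5/2}/4$ in general. The statistic behind the criterion measures departure from additivity of the contingency table.

For many independent skewed variables, the complete graph appears once the expected number of duplicate pairs exceeds $(\log n)/I^*$. In the range of Proposition 4(c), the ESS required is the constant multiple $1/x^*$ of the number of joint states.

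Our thresholds leave open the exact tie $NU=d_F$, the critical ESS outside the range of Proposition 4(c), and the transition to the complete graph for dependent variables.
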